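\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bmu}{\bar\mu}
\newcommand{\dd}{\,\mathrm d}

\title{Universal Bayes consistency beyond metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
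Hanneke, Kontorovich, Sabato and Weiss proved that a metric space admits a
universally Bayes-consistent learner exactly when it is essentially separable.
We prove that the same criterion holds in every monotonically normal space, a
class that includes all metric spaces and all linearly ordered spaces.

We also characterize universal consistency in arbitrary measurable spaces: it
is achievable exactly when a consistent two-sample test exists. Either some
learner is universally strongly consistent, or every binary learner has, on
some noiseless distribution, error exactly $1/2$ almost surely at every sample
size. This lower bound is new even for metric spaces.

Finally, we answer a question of the same authors by exhibiting, in ZFC,
Hausdorff spaces with no universally consistent learner. One of them is
separable and hereditarily Lindel\"of, and every distribution on it can be
recovered from an infinite sample.
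\end{abstract}

\section{Introduction}

Stone's theorem \cite{Stone} says that on $\R^d$ a single learning rule
approaches the Bayes risk under every distribution. This property is called
\emph{universal Bayes consistency} (UBC). Its definition involves only a
$\sigma$-algebra, yet the known answer to the question of where it can be
achieved requires a metric. That answer is due to Hanneke, Kontorovich, Sabato
and Weiss \cite{HKSW}: a metric space admits a UBC learner if and only if it is
\emph{essentially separable} (ES), meaning that each Borel probability measure
is concentrated on a separable subspace. A metric space can fail to be ES only
if a real-valued measurable cardinal exists. Accordingly, \cite[Section 5]{HKSW}
asks whether, in the absence of such cardinals, there is any topological space
without a UBC learner. In this paper we remove the metric from the
characterization and answer that question.

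\paragraph{Main results}
There are three.

(i) \emph{A monotonically normal space admits a UBC learner if and only if it
is ES} (Theorems~\ref{thm:mn} and~\ref{thm:mn-neg}). This class contains the
metric spaces, the linearly ordered spaces, the CW complexes, and all their
subspaces. The result cannot be obtained by choosing a metric with the same
Borel sets (Remark~\ref{rem:split}). Instead, the learner extracts a sequence
of pseudometrics from the sample.

(ii) \emph{An arbitrary measurable space admits a UBC learner if and only if it
is countably testable}, that is, countably many functions of finitely many
sample points suffice to tell any two distributions apart
(Corollary~\ref{cor:main}). In that case strong consistency is achievable, with
labels in any separable metric space under a first moment condition.
Otherwise, every binary learner has error exactly $1/2$, almost surely and for
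all sample sizes, on some noiseless distribution (Theorem~\ref{thm:neg}). For
non-ES metric spaces, the corresponding theorem of \cite{HKSW} gives some
positive excess risk for infinitely many sample sizes. The value $1/2$ is
optimal, since guessing attains it in expectation.

(iii) \emph{In general Hausdorff spaces, ES is neither sufficient nor necessary
for UBC}, provably in ZFC (Section~\ref{sec:examples}). It is not even enough
that an infinite sample determine the distribution. Moreover, the number of
sample points that the functions in (ii) must examine jointly can be
arbitrarily large, so pairwise quantities such as distances and kernels do not
suffice.

\paragraph{Related work}
The learner of \cite{HKSW}, OptiNet, was simplified by Gy\"orfi and Weiss
\cite{GW}, who also treated real-valued regression. Tsir Cohen and Kontorovich
\cite{CK} allowed separable metric labels with a finite first moment, which is
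the label model we use, and \cite{CHK} studies general metric losses in the
realizable case. These works improve the algorithm or generalize the labels,
whereas our concern is the instance space.

The closest result for general measurable spaces that we know of is a necessary
condition of Pestov \cite{Pestov}: if all regression functions are learnable
under $\mu$, then the Maharam type of $\mu$ is at most the cardinality of the
space. Lemma~\ref{lem:obstruct}(a) shows that the type must be countable.
Brandsma and van Mill \cite{BvM} proved that Radon measures on compact
monotonically normal spaces have countable type. That is a statement about one
measure at a time, and by Theorem~\ref{thm:strip} countable type of all
measures does not imply UBC. Steinwart and Ziegel \cite{SZ} showed that a
compact Hausdorff space has a continuous characteristic kernel only if it is
metrizable, so such kernels do not yield (i) either.

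Several of our tools are borrowed. Running a learner on all labelings of a
sample, and invoking the Gitik--Shelah theorem, both occur in the lower bound
of \cite{HKSW}; see also \cite{HKLM} for the former. The Hahn--Banach duality
between separating measures and approximating functions is familiar from kernel
theory (see \cite{SZ}). Minimizing empirical risk over growing finite parts of
a dense class is the classical method of sieves. The proof of
Lemma~\ref{lem:tau} is the argument of Marczewski and Sikorski \cite{MS}.

\paragraph{Paper outline}
Section~\ref{sec:def} fixes the setting. The positive results are in
Section~\ref{sec:pos} and their converses in Section~\ref{sec:neg}.
Section~\ref{sec:examples} contains the counterexamples, and
Section~\ref{sec:disc} lists what remains open. Auxiliary lemmas are proved in
the appendices.

\section{Definitions and Notation}\label{sec:def}

We work in ZFC. The instance space is a nonempty measurable space
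$(\X,\Sigma)$, and topological spaces carry their Borel $\sigma$-algebras. A
\emph{distribution} is a probability measure. A function is
\emph{$\lambda$-measurable} if it is measurable for the completion of
$\lambda$. We use the following standard fact.
\begin{itemize}
\item[(M)] A $\lambda$-measurable function $f$ equals a measurable function
$f'$ outside a measurable $\lambda$-null set $Z$. In particular, $f$ is
$\nu$-measurable whenever $\nu\ll\lambda$. On a product space, $f'$ and $Z$ are
measurable for the $\sigma$-algebra generated by some countable family of
measurable rectangles.
\end{itemize}

\paragraph{Learners}
The label space $(\Y,\ell)$ is a separable metric space with at least two
points. Multiclass classification is the case of a countable $\Y$ with the
discrete metric. Let $\bmu$ be a distribution on $\X\times\Y$ with marginal
$\mu$ on $\X$. Put $\err(h)=\E\,\ell(h(X),Y)$, and let $R^*$ be the infimum of
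$\err(h)$ over measurable $h$. We call $\bmu$ \emph{noiseless} if $Y$ is almost
surely a measurable function of $X$.

A \emph{learner} maps a sample $S\in(\X\times\Y)^n$ and an independent random
seed $\theta\sim\pi$ to a predictor $\hat h_{\theta,S}:\X\to\Y$. We require its
prediction on a fresh point to be a random variable: the map
$(\theta,S,u)\mapsto\hat h_{\theta,S}(u)$ must be
$\pi\otimes\bmu^n\otimes\mu$-measurable for every $\bmu$ and $n$. A weaker
convention is treated in Section~\ref{sec:neg}. Write $\hat h_n$ for the output
on the first $n$ terms of an i.i.d.\ sequence with law $\bmu$. The learner is
\emph{strongly UBC} if $\err(\hat h_n)\to R^*$ almost surely for every $\bmu$
with $\E\,\ell(y,Y)<\infty$ for some $y\in\Y$. It is \emph{weakly UBC} if the
same convergence holds in probability. A learner for $\Y=\{0,1\}$ is \emph{at
chance} on $\bmu$ if $\err(\hat h_n)=1/2$ almost surely for every $n$.

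\paragraph{Statistics}
A \emph{statistic of order $k$} is a bounded function $f:\X^k\to\R$ that is
$\mu^k$-measurable for every distribution $\mu$. It is then
$\mu_1\otimes\dots\otimes\mu_k$-measurable for all distributions $\mu_i$, since
this product is absolutely continuous with respect to the $k$th power of their
average. Taking all factors but the last to be Dirac measures shows that each
\emph{section} $f(z,\cdot)$, $z\in\X^{k-1}$, is $\mu$-measurable for every
$\mu$.

\begin{definition}
A statistic $f$ of order $k$ \emph{distinguishes} the distributions $\mu_0$ and
$\mu_1$ if the \emph{mixed integrals}
\[
\int f\dd(\mu_{b_1}\otimes\dots\otimes\mu_{b_k}),\qquad b\in\{0,1\}^k,
\]
are not all equal. The space is \emph{countably testable} (CT) if there is a
countable family of statistics such that any two distinct distributions are
distinguished by one of its members. The \emph{order} of a CT space is the
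least possible supremum of the orders in such a family. It may be infinite.
\end{definition}

\paragraph{Topology}
A topological space is \emph{ES} if each Borel distribution gives measure one
to a Borel set that is separable as a subspace. A Borel distribution is
\emph{$\tau$-additive} if every family of open sets has a countable subfamily
that covers its union up to a null set.

A $T_1$ space is \emph{monotonically normal} if to each point $x$ and open set
$U\ni x$ one can assign an open set $H(x,U)$, with $x\in H(x,U)\subseteq U$, so
that
\begin{equation}\label{eq:mn}
H(x,U)\cap H(y,V)\ne\emptyset\quad\Longrightarrow\quad
x\in V\ \text{ or }\ y\in U .
\end{equation}
In a metric space, $H(x,U)$ can be the open ball about $x$ whose radius is half
the distance from $x$ to $\X\setminus U$. Monotone normality passes to
subspaces, implies normality, and holds in every linearly ordered space with
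its order topology \cite{HLZ,Borges}.

\section{Universal Bayes consistency without a metric}\label{sec:pos}

\subsection{Countably testable spaces}

Our learner is a histogram rule whose cells are cut out by sections of
statistics. It needs the following property.

\begin{definition}
A countable family $\F$ of statistics is \emph{total} if the following holds
for every distribution $\mu$ and every bounded measurable $g$ with
$\int g\dd\mu=0$. If each $f\in\F$, of order $k$ say, satisfies
\begin{equation}\label{eq:total}
\int f(z,u)g(u)\dd\mu(u)=0\qquad\text{for $\mu^{k-1}$-almost every }z,
\end{equation}
then $g=0$ $\mu$-almost everywhere.
\end{definition}

\begin{lemma}\label{lem:ct-total}
Every CT space has a total family.
\end{lemma}

\begin{proof}
Take a family $\F$ witnessing CT and close it under permutations of arguments.
Suppose that $\int g\dd\mu=0$ and that \eqref{eq:total} holds for all $f\in\F$.
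We may assume $|g|\le1$, so that $\nu=(1+g)\mu$ is a distribution. Consider a
mixed integral of some $f\in\F$ for the pair $\mu,\nu$. Replacing one factor
$\mu$ by $\nu$ does not change it, by \eqref{eq:total} for a suitable
permutation of $f$, because the product of the other factors is absolutely
continuous with respect to $\mu^{k-1}$. So no member of $\F$ distinguishes
$\mu$ and $\nu$. Hence $\nu=\mu$.
\end{proof}

Fix a total family $\F$. Given instances $X_1,X_2,\dots$, consider the sets
\[
\{u: f(X_{j(k-1)+1},\dots,X_{(j+1)(k-1)},u)>q\},
\]
where $f\in\F$ has order $k$, $j\ge0$ is an integer, and $q$ is rational. List
them as $A_1,A_2,\dots$ in an order fixed in advance, inserting copies of $\X$
so that $A_m$ depends only on $X_1,\dots,X_m$. Also fix a dense sequence
$y_1,y_2,\dots$ in $\Y$, inserting copies of $y_1$ so that
$\ell(y_1,y_j)\le j$.

\begin{algorithm}[ht]
\caption{The section histogram rule}\label{alg}
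\begin{algorithmic}[1]
\Require a sample $(X_i,Y_i)_{i\le n}$ with $n\ge4$ (for smaller $n$, predict
$y_1$)
\State let $m:=\lfloor\frac12\log_2n\rfloor$ and form $A_1,\dots,A_m$ from
$X_1,\dots,X_m$
\State let $\mathcal H_m$ consist of the functions
$\psi(\one_{A_1},\dots,\one_{A_m})$ with
$\psi:\{0,1\}^m\to\{y_1,\dots,y_m\}$
\State \Return a minimizer of $\sum_{i=m+1}^n\ell(h(X_i),Y_i)$ over
$h\in\mathcal H_m$, breaking ties by a fixed order on the maps $\psi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pos}
If $\F$ is total, then Algorithm~\ref{alg} is strongly UBC.
\end{theorem}

The approximation error is controlled by the next lemma, proved in
Appendix~\ref{app:pos}.

\begin{lemma}\label{lem:generate}
Let $\F$ be total and let $X_1,X_2,\dots$ be i.i.d.\ with law $\mu$. Almost
surely, for every $A\in\Sigma$ and $\varepsilon>0$ there is a set $A'$ in the
algebra generated by $A_1,A_2,\dots$ with $\mu(A\triangle A')<\varepsilon$.
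\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The prediction is a measurable function of the labels and of finitely many
statistics, each evaluated at distinct coordinates of $(X_1,\dots,X_n,u)$. So
the algorithm is a learner. Fix $\bmu$ with $\E\,\ell(y_1,Y)<\infty$.

Let $h$ be measurable with finite risk. Then $\E\,\ell(y_1,h(X))<\infty$. Let
$h_j(x)$ be the first point nearest to $h(x)$ among $y_1,\dots,y_j$. By
dominated convergence, $\E\,\ell(h_j(X),h(X))\to0$. On the event of
Lemma~\ref{lem:generate}, for each $j$ and all large $m$, some member of
$\mathcal H_m$ with values in $\{y_1,\dots,y_j\}$ agrees with $h_j$ outside a
set of arbitrarily small measure. Since
$|\err(h)-\err(h')|\le\E\,\ell(h(X),h'(X))$, we obtain
\begin{equation}\label{eq:approx}
\min_{h\in\mathcal H_m}\err(h)\longrightarrow R^*\qquad\text{almost surely.}
\end{equation}

Now condition on $X_1,\dots,X_m$. The algorithm minimizes the empirical mean of
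$\ell(h(X),Y)-\ell(y_1,Y)$, which lies in $[-m,m]$ for $h\in\mathcal H_m$. By
Hoeffding's inequality, the probability that one of these empirical means
differs from its expectation by more than $\varepsilon$ is at most
\[
2\,m^{2^m}\exp\Big(-\frac{(n-m)\varepsilon^2}{2m^2}\Big).
\]
This is summable in $n$, because $2^m\le\sqrt n$. So almost surely
$\err(\hat h_n)\le\min_{\mathcal H_m}\err+2\varepsilon$ for all large $n$, and
\eqref{eq:approx} finishes the proof.
\end{proof}

\subsection{Monotonically normal spaces}

\begin{theorem}\label{thm:mn}
Every ES monotonically normal space has a total family all of whose sections
are Borel. It therefore admits a strongly UBC learner that outputs Borel
predictors.
\end{theorem}

Call a subspace \emph{forbidden} if it is of one of two kinds:
\begin{itemize}
\item it is discrete, and carries a distribution that is defined on all its
subsets and vanishes on singletons;
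\item it is homeomorphic to a stationary subset of a regular uncountable
cardinal, that is, to a subset meeting every closed unbounded set.
\end{itemize}
The first kind is the obstruction found in \cite{HKSW}. The second does not
occur in metric spaces. The next three lemmas are proved in
Appendix~\ref{app:pos}.

\begin{lemma}\label{lem:forbidden}
Let $\X$ be monotonically normal with a forbidden subspace. Then $\X$ is not
ES. Moreover, it carries a Borel distribution $\mu$ such that either $L^2(\mu)$
is nonseparable, or $\mu$ is $\{0,1\}$-valued and vanishes on singletons.
\end{lemma}

\begin{lemma}\label{lem:tau}
Let $\X$ be monotonically normal with no forbidden subspace. Then every open
cover of $\X$ has an open refinement that is a countable union of disjoint
families, and every Borel distribution on $\X$ is $\tau$-additive.
\end{lemma}

For the rest of this section, $\X$ is as in Lemma~\ref{lem:tau}. Well-order the
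continuous functions $\X\to[0,1]$ as $(\varphi_\beta)_{\beta<\kappa}$. For
$x\ne x'$ put
\[
\alpha(x,x')=\min\{\beta:\varphi_\beta(x)\ne\varphi_\beta(x')\},
\]
and put $\alpha(x,x)=0$. Although the well-ordering is arbitrary, $\alpha$ is a
discrete random variable under every $\mu^2$.

\begin{lemma}\label{lem:first}
Let $\mu$ be a Borel distribution on $\X$. The level sets of $\alpha$ are
$\mu^2$-measurable, and countably many of them cover $\X^2$ up to a null set.
The diagonal is $\mu^2$-measurable and differs from
$\{(x,x):\mu(\{x\})>0\}$ by a null set.
\end{lemma}

We now build a substitute for Voronoi partitions. For each finite sequence
$a=(\alpha_1,\dots,\alpha_n)$ of ordinals below $\kappa$, let
\[
d_a(x,y)=\max_{i\le n}|\varphi_{\alpha_i}(x)-\varphi_{\alpha_i}(y)|,
\qquad U_a(x)=\{y:d_a(x,y)<1/n\}.
\]
The open cover $\{H(x,U_a(x)):x\in\X\}$ has an open refinement
$\bigcup_j\mathcal V_j$ with each $\mathcal V_j$ disjoint. The nonempty sets
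$V\setminus\bigcup_{i<j}\bigcup\mathcal V_i$, for $j\ge1$ and
$V\in\mathcal V_j$, form a partition $\mathcal P_a$ of $\X$ into Borel cells.
By $\tau$-additivity applied to each $\mathcal V_j$, every distribution is
concentrated on countably many cells. For each $P\in\mathcal P_a$ choose a
\emph{center} $c\in\X$ with
\begin{equation}\label{eq:center}
P\subseteq H(c,U_a(c)).
\end{equation}
None of these choices depends on a distribution.

The cells need not shrink to points in the topology of $\X$. The key step is
that their centers nevertheless behave like nearest neighbors almost
everywhere.

\begin{lemma}\label{lem:key}
Let $\mu$ be a Borel distribution, and let $\nu$ be $\mu$ with its point masses
removed. Let $\alpha_1,\alpha_2,\dots$ be a sequence that includes every
$\beta$ with $\mu^2(\alpha=\beta)>0$. Put $a_n=(\alpha_1,\dots,\alpha_n)$, and
let $c_n(z)$ be the center of the cell of $\mathcal P_{a_n}$ containing $z$.
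Then for every open set $W$ and $\nu$-almost every $z\in W$, we have
$c_n(z)\in W$ for all large $n$.
\end{lemma}

\begin{proof}
Call two points equivalent if every $\varphi_{\alpha_i}$ agrees on them. By
Lemma~\ref{lem:first}, the equivalent pairs off the diagonal form a
$\mu^2$-null set, and the diagonal is $\nu^2$-null. So every equivalence class
$C$ has $\nu(C)^2=\nu^2(C\times C)=0$.

By $\tau$-additivity, countably many of the sets $H(y,W)$, $y\in W$, cover $W$
up to a null set. The classes of these countably many points $y$ are
$\nu$-null. Hence $\nu$-almost every $z\in W$ lies in $H(y,W)$ for some $y$
that is not equivalent to $z$.

Fix such $z$ and $y$, and write $c_n=c_n(z)$. The numbers $d_{a_n}(z,y)$
increase to a positive limit, while $d_{a_n}(z,c_n)<1/n$ by \eqref{eq:center}.
So $y\notin U_{a_n}(c_n)$ for all large $n$. But $z$ lies in both
$H(c_n,U_{a_n}(c_n))$ and $H(y,W)$. By \eqref{eq:mn}, $c_n\in W$ for all large
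$n$.
\end{proof}

\begin{proposition}\label{prop:mn}
A monotonically normal space with no forbidden subspace is ES and has a total
family with Borel sections.
\end{proposition}

\begin{proof}
Given $\mu$, take any sequence as in Lemma~\ref{lem:key}. Let $Q$ be the
countable set consisting of the points of positive mass and the centers of the
cells of positive measure in the partitions $\mathcal P_{a_n}$. For almost
every $z$, all $c_n(z)$ lie in $Q$. Lemma~\ref{lem:key} with
$W=\X\setminus\overline Q$ therefore gives $\nu(W)=0$. So
$\mu(\overline Q)=1$, and $\X$ is ES.

Next define $f_0(v,u)=\one[v=u]$ and, for $n\ge1$,
\[
f_n(x_1,x_1',\dots,x_n,x_n',v,u)
=\one[\text{$v$ and $u$ lie in the same cell of }\mathcal P_a],
\qquad a=(\alpha(x_i,x_i'))_{i\le n}.
\]
The sections are indicators of points and cells, so they are Borel. By
Lemma~\ref{lem:first}, $f_0$ is a statistic. For fixed $a$, the relation of
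lying in the same cell agrees $\mu^2$-almost everywhere with a countable union
of squares $P\times P$. Together with Lemma~\ref{lem:first}, this shows that
$f_n$ is a statistic.

Suppose that a bounded measurable $g$ satisfies \eqref{eq:total} for all $f_n$,
and let $\sigma=g\mu$. From $f_0$ we get $\sigma(\{v\})=0$ whenever
$\mu(\{v\})>0$, so $|\sigma|\ll\nu$. Draw all $x_i,x_i'$ independently from
$\mu$ and put $\alpha_i=\alpha(x_i,x_i')$. Almost surely this sequence
satisfies the hypothesis of Lemma~\ref{lem:key}. By \eqref{eq:total} and
Fubini's theorem, almost surely $\sigma(P)=0$ for all $n$ and all
$P\in\mathcal P_{a_n}$. Fix an outcome with both properties.

Let $\varphi$ be bounded and continuous. Since $\varphi\circ c_n$ is constant
on cells, and countably many cells carry $\mu$, we have
$\int\varphi\circ c_n\dd\sigma=0$. Applying Lemma~\ref{lem:key} to the
preimages under $\varphi$ of rational open intervals shows that
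$\varphi\circ c_n\to\varphi$ $\nu$-almost everywhere. Hence
$\int\varphi\dd\sigma=0$.

Finally, let $W$ be open. By complete regularity, $W$ is a union of sets of the
form $\{\varphi>0\}$ with $\varphi:\X\to[0,1]$ continuous. Sets of this form are
closed under countable unions, so by $\tau$-additivity one of them equals $W$
up to a $\mu$-null set. Thus
$\sigma(W)=\lim_j\int\min(1,j\varphi)\dd\sigma=0$. A finite signed Borel
measure that vanishes on open sets is zero. So $g=0$ almost everywhere, and
$\{f_n:n\ge0\}$ is total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mn}]
By Lemma~\ref{lem:forbidden} the space has no forbidden subspace. Apply
Proposition~\ref{prop:mn} and Theorem~\ref{thm:pos}.
\end{proof}

\section{The conditions are necessary for universal Bayes consistency}
\label{sec:neg}

In this section $\Y=\{0,1\}$ unless stated otherwise.

\begin{theorem}\label{thm:neg}
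If $(\X,\Sigma)$ is not CT, then every learner is at chance on some noiseless
distribution.
\end{theorem}

\begin{corollary}\label{cor:main}
For every measurable space and every label space $(\Y,\ell)$, the following are
equivalent.
\begin{itemize}
\item[(i)] The space is CT.
\item[(ii)] It has a total family.
\item[(iii)] There is a strongly UBC learner with labels in $\Y$.
\item[(iv)] There is a weakly UBC learner with labels in $\Y$.
\item[(v)] Some binary learner is at chance on no noiseless distribution.
\item[(vi)] There is a consistent two-sample test, that is, a sequence of
statistics $T_n:\X^{2n}\to\{0,1\}$ with
$\int T_n\dd(\mu_0^n\otimes\mu_1^n)\to\one[\mu_0\ne\mu_1]$ for all
distributions $\mu_0,\mu_1$.
\end{itemize}
\end{corollary}

For $x\in\X^n$ and $y\in\{0,1\}^n$, write
$s_{\theta,x,y}=2\hat h_{\theta,(x,y)}-1$ for the output coded by signs. Call a
rule \emph{weakly measurable} if, for all $\mu$, $n$, $y$ and $A\in\Sigma$, the
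map $(\theta,x)\mapsto\int_As_{\theta,x,y}\dd\mu$ is defined almost everywhere
and is $\pi\otimes\mu^n$-measurable. Learners are weakly measurable, by
Fubini's theorem with independent uniform labels. So are rules whose output is
a Borel random element of $L^1(\mu)$, which is the requirement stated in
\cite[Section 4.2]{HKSW}. The next theorem thus contains the impossibility
result of \cite{HKSW} under its own convention.

\begin{theorem}\label{thm:mn-neg}
Let $\X$ be monotonically normal and not ES. Then no weakly measurable rule is
weakly UBC, and every learner is at chance on some noiseless distribution.
\end{theorem}

\begin{remark}\label{rem:split}
The split interval $[0,1]\times\{0,1\}$, ordered lexicographically, is
separable, so Theorem~\ref{thm:mn} applies to it. Its Borel $\sigma$-algebra is
not that of any metric. Indeed, each open set is a countable union of
intervals, so each Borel set differs by a countable set from some
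$B\times\{0,1\}$ with $B\subseteq[0,1]$ Borel. Lebesgue measure thus induces a
Borel distribution. A metric with the same Borel sets would be ES by
Theorem~\ref{thm:mn-neg}, so countably many Borel sets would separate the
points of a Borel set of full measure. But such a set contains both $(t,0)$ and
$(t,1)$ for uncountably many $t$, and each Borel set separates only countably
many of these pairs.
\end{remark}

\subsection{Preliminaries}

\begin{lemma}\label{lem:chance}
Let $\lambda$ be a distribution and $\sigma\ne0$ a finite signed measure with
$|\sigma|\ll\lambda$. Suppose that for all $n$ and $y\in\{0,1\}^n$,
\[
\int s_{\theta,x,y}\dd\sigma=0\qquad
\text{for $\pi\otimes\lambda^n$-almost every }(\theta,x).
\]
Then the rule is at chance on some noiseless distribution.
\end{lemma}

\begin{proof}
Draw $X$ from $|\sigma|/|\sigma|(\X)$, and let $Y$ indicate that $X$ lies in
the positive set of a Hahn decomposition of $\sigma$. A classifier $h$ then has
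\[
\err(h)=\frac12-\frac1{2|\sigma|(\X)}\int(2h-1)\dd\sigma .
\]
The law of the $n$ training instances is absolutely continuous with respect to
$\lambda^n$. So almost surely the integral vanishes for the output on every one
of the $2^n$ labelings.
\end{proof}

\begin{lemma}\label{lem:obstruct}
No weakly measurable rule is weakly UBC if $(\X,\Sigma)$ carries a distribution
$\mu$ such that
\begin{itemize}
\item[(a)] $L^2(\mu)$ is nonseparable, or
\item[(b)] $\mu$ is $\{0,1\}$-valued, and all singletons are measurable and
null.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $(e_i)$ be an uncountable orthonormal family. For fixed $n$ and $y$,
Bessel's inequality gives $\sum_i\E\langle s_{\theta,x,y},e_i\rangle^2\le1$
over every finite set of indices, where $(\theta,x)\sim\pi\otimes\mu^n$. So
only countably many terms are nonzero. There are countably many pairs $(n,y)$,
so for some $i$ the term vanishes for all of them. Apply Lemma~\ref{lem:chance}
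to $\sigma=e_i\mu$.

(b) Let $c_{n,y}(\theta,x)\in\{0,1\}$ be the label that
$\hat h_{\theta,(x,y)}$ assigns to $\mu$-almost every point. Apply (M) to all
these functions. The resulting rectangles have countably many sides in
$\Sigma$. From each side and its complement select the one of measure one, and
let $A$ be the intersection of the selected sets. Then $\mu(A)=1$, and for
$x\in A^n$, membership of $(\theta,x)$ in any of the rectangles depends only on
$\theta$. The same therefore holds for the measurable versions and the null
sets in (M). So for almost every $\theta$, the value $c_{n,y}(\theta,x)$ is the
same for \emph{all} $x\in A^n$. Call it $c_{n,y}(\theta)$.

Pick $x_0\in A$ and consider the two noiseless distributions
\[
\bmu_b=\tfrac12\,\mu\otimes\delta_b+\tfrac12\,\delta_{(x_0,1-b)},
\qquad b\in\{0,1\}.
\]
Under both, the instances lie in $A$ and the label vector $y$ is uniform. Under
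$\bmu_b$ the error is at least $\frac12\one[c_{n,y}(\theta)\ne b]$. The two
expected errors therefore sum to at least $1/2$ for every $n$, so they cannot
both tend to zero.
\end{proof}

\subsection{Proofs of the necessity results}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Given a learner, define for each $n$ and $y\in\{0,1\}^n$
\[
f_{n,y}(x,u,v)=\int s_{\theta,x,y}(u)\,s_{\theta,x,y}(v)\dd\pi(\theta),
\qquad x\in\X^n,\quad u,v\in\X .
\]
Taking independent uniform labels in the definition of a learner shows that the
integrand is $\pi\otimes\mu^{n+2}$-measurable for every $\mu$. With $\mu$
uniform on $x_1,\dots,x_n,u,v$, this shows that the integral is defined
everywhere. With general $\mu$, Fubini's theorem shows that $f_{n,y}$ is a
statistic.

The space is not CT, so there are $\mu_0\ne\mu_1$ that no $f_{n,y}$
distinguishes. Put $\lambda=(\mu_0+\mu_1)/2$ and $\sigma=\mu_1-\mu_0$. The
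integral of $f_{n,y}$ against $\lambda^n\otimes\sigma\otimes\sigma$ is a linear
combination of its mixed integrals with coefficients summing to zero. Hence
\[
0=\int f_{n,y}\dd(\lambda^n\otimes\sigma\otimes\sigma)
=\int\Big(\int s_{\theta,x,y}\dd\sigma\Big)^2\dd(\pi\otimes\lambda^n)(\theta,x).
\]
Now apply Lemma~\ref{lem:chance}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Lemma~\ref{lem:ct-total} and Theorem~\ref{thm:pos} give
(i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is trivial.
Assume (iv), fix distinct labels $p,q$, and round each prediction to the nearer
of them. On a noiseless distribution with these two labels, each mistake of the
rounded predictor costs the original one at least $\ell(p,q)/2$. So the rounded
learner has error tending to zero in probability, which gives (v).
Theorem~\ref{thm:neg} gives (v)$\Rightarrow$(i).

If (vi) holds and $\mu_0\ne\mu_1$, then the integrals of $T_n$ against
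$\mu_0^n\otimes\mu_1^n$ and $\mu_0^{2n}$ differ for large $n$. So (i) holds.
Conversely, let $f_1,f_2,\dots$ witness (i), with orders $k_i$ and scaled so
that $|f_i|\le1$. For each $i$ with $\max(i,k_i)\le\log_2n$, estimate every
mixed integral of $f_i$ by an average over $\lfloor n/k_i\rfloor$ disjoint
tuples from the two samples. There are at most $n\log_2n$ estimates. By
Hoeffding's inequality, with probability tending to one all are accurate to
within $n^{-1/4}/2$. Let $T_n=1$ exactly when two estimates for the same $f_i$
differ by more than $n^{-1/4}$. This test satisfies (vi).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mn-neg}]
By Proposition~\ref{prop:mn}, $\X$ has a forbidden subspace.
Lemmas~\ref{lem:forbidden} and~\ref{lem:obstruct} give the first claim. The
second follows from the first by Corollary~\ref{cor:main}.
\end{proof}

\section{Essential separability in general topological spaces}
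\label{sec:examples}

Three classical spaces already answer the question of \cite{HKSW} and show that
monotone normality cannot simply be dropped.

\begin{proposition}\label{prop:classical}
The compact Hausdorff spaces $[0,\omega_1]$ and $\{0,1\}^{\R}$ admit no weakly
UBC rule, even a weakly measurable one. The second is separable, hence ES.
Conversely, there is a Hausdorff space that is not ES and admits a strongly UBC
learner.
\end{proposition}

\begin{proof}
The ordered space $[0,\omega_1]$ has the forbidden subspace $[0,\omega_1)$, so
Lemmas~\ref{lem:forbidden} and~\ref{lem:obstruct} apply. The space
$\{0,1\}^{\R}$ is separable by the Hewitt--Marczewski--Pondiczery theorem. The
functions $x\mapsto(-1)^{x_t}$ are orthonormal under its Haar measure, so
Lemma~\ref{lem:obstruct}(a) applies.

For the converse, refine the topology of $[0,1]$ by declaring countable sets
closed. Each open set is a Euclidean open set minus a countable set. So the
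Borel sets are unchanged, and a strongly UBC learner exists. But every
separable subspace is countable, hence Lebesgue null.
\end{proof}

In the two compact examples a single distribution causes the failure. One might
therefore hope for a criterion that, like ES, asks each distribution separately
to be simple enough. The next construction rules out the natural candidates.

Let $\X=[0,1]\times\R$. Partition $[0,1]$ into sets $B_0,B_1$ of Lebesgue outer
measure one, for instance a Bernstein set and its complement. Let $\G$ be the
set of real polynomials of degree less than $d$ (for some $d\ge1$), or of all
real polynomials, or of all entire functions with real coefficients. For
$g\in\G$, let $L_g$ be the graph of $g$ over $[0,1]$, and call
$L_g^b=L_g\cap(B_b\times\R)$ a \emph{half-graph}. Distinct graphs meet in
finitely many points. Let $\X_\G$ be $\X$ with the topology generated by the
Euclidean open sets and the complements of the half-graphs.

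\begin{theorem}\label{thm:strip}
The space $\X_\G$ is Hausdorff, separable and hereditarily Lindel\"of. Every
Borel distribution $\mu$ on it has separable $L^1(\mu)$. There is a single map
from infinite sequences to distributions that, for every $\mu$, almost surely
returns $\mu$ on an i.i.d.\ sample from $\mu$. Furthermore:
\begin{itemize}
\item[(a)] for entire functions, $\X_\G$ is not CT, so every binary learner is
at chance on some noiseless distribution;
\item[(b)] for polynomials of degree less than $d$, it is CT of order exactly
$d+1$;
\item[(c)] for all polynomials, it is CT of infinite order.
\end{itemize}
\end{theorem}

A bounded measurable characteristic kernel is a statistic of order two that
distinguishes all distinct pairs of distributions. So the spaces in (b) with
$d\ge2$ admit UBC learners but no such kernel.

Below, a set or function is called \emph{Euclidean} if it is Borel for the
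usual topology. The following lemma is proved in Appendix~\ref{app:strip}.

\begin{lemma}\label{lem:strip}
The space $\X_\G$ is Hausdorff, separable and hereditarily Lindel\"of. Each
Borel set agrees with a Euclidean set outside countably many graphs, and agrees
on each half-graph with some Euclidean set.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:strip}]
\emph{Structure of distributions.}
Let $T=B_1\times\R$, and let $\mathcal A$ be a countable algebra generating the
Euclidean sets. Given $\mu$, call a graph \emph{heavy} if it has positive
measure after the point masses of $\mu$ are removed. Since graphs have finite
intersections, only countably many are heavy. Let $N$ be the union of the heavy
graphs and the points of positive mass. This set is Euclidean and depends only
on the restriction of $\mu$ to $\mathcal A$. The set $T\cap N$ is Borel in
$\X_\G$, being a countable union of half-graphs and points.

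Every graph is null outside $N$. By Lemma~\ref{lem:strip}, each Borel set is
therefore equal to a set in the $\sigma$-algebra generated by $\mathcal A$ and
$T\cap N$, outside a Euclidean null set. Consequently $L^1(\mu)$ is separable,
and $\mu$ is determined by the numbers
\begin{equation}\label{eq:numbers}
\mu(U)\quad\text{and}\quad\mu(U\cap T\cap N),\qquad U\in\mathcal A .
\end{equation}
On an infinite sample, limiting frequencies almost surely give the numbers
$\mu(U)$. These determine $N$, and limiting frequencies then give the remaining
numbers. This is the required map.

\emph{Lower bounds.}
Let $\lambda$ be a Euclidean distribution on $\X$ with a positive Lebesgue
density. It vanishes on graphs, so by Lemma~\ref{lem:strip} it extends to a
Borel distribution on $\X_\G$. Let $\lambda_g$ be the Euclidean law of
$(t,g(t))$ for $t$ uniform on $[0,1]$. For a Borel set $A$, put
$\mu_g^b(A)=\lambda_g(A')$, where $A'$ is Euclidean and agrees with $A$ on
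$L_g^b$. Since $L_g^b$ has $\lambda_g$-outer measure one, this defines a
distribution. The distributions $\mu_g^0$ and $\mu_g^1$ both extend
$\lambda_g$, and they are concentrated on disjoint closed sets.

Set $d=\infty$ in case (a), and take the random function
\[
g(t)=\sum_{0\le j<d}\xi_j\,t^j/j!,
\]
with independent standard Gaussian $\xi_j$. Almost surely $g\in\G$. Let
$k\le d$ be finite. For distinct $t_1,\dots,t_k$, the vector
$(g(t_1),\dots,g(t_k))$ has a density: given $(\xi_j)_{j\ge k}$, it is an
invertible affine image of $(\xi_0,\dots,\xi_{k-1})$. Thus
\begin{equation}\label{eq:null}
\E\,\lambda_g^k(Z)=0\qquad
\text{for every Euclidean $\lambda^k$-null set }Z\subseteq\X^k .
\end{equation}

Let $f$ be a statistic of order $k$, and apply (M) with the measure
$\lambda^k$. By Lemma~\ref{lem:strip}, all sides of the resulting rectangles
agree with Euclidean sets outside one countable union $G$ of graphs. Add the
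complement of $(\X\setminus G)^k$ to the null set from (M). We obtain a
Euclidean $\lambda^k$-null set $Z$ outside which $f$ equals a Euclidean
function $f''$. By \eqref{eq:null}, $\lambda_g^k(Z)=0$ almost surely. For such
$g$, every mixed integral of $f$ for the pair $\mu_g^0,\mu_g^1$ equals
$\int f''\dd\lambda_g^k$.

So a countable family of statistics of orders at most $d$ almost surely fails
to distinguish $\mu_g^0$ and $\mu_g^1$. This proves (a) and the lower bound in
(b). In case (c) the argument applies with every finite $d$, so the order
cannot be finite.

\emph{Upper bounds.}
Let $R_d\subseteq\X^{d+1}$ be the Euclidean set of tuples whose points have
distinct first coordinates and lie on the graph of one polynomial of degree
less than $d$. Consider the functions
\[
\one_U(x)\quad\text{and}\quad F_{d,U}(z,x)=\one_{R_d}(z,x)\,\one_{U\cap T}(x),
\qquad U\in\mathcal A,\ z\in\X^d,
\]
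for the given $d$ in case (b), and for all $d$ in case (c). For each $z$, the
set $\{x:(z,x)\in R_d\}$ lies in a single graph. So for every $\mu$, the part
of $R_d$ where $x\notin N$ is a Euclidean $\mu^{d+1}$-null set. Since $T\cap N$
is Borel, $F_{d,U}$ is a statistic.

Suppose that none of these statistics distinguishes $\mu_0$ and $\mu_1$. Then
the two distributions agree on Euclidean sets, so they have the same point
masses, the same heavy graphs and the same $N$. The function
$w_d(x)=\mu_0^d(\{z:(z,x)\in R_d\})$ is Euclidean, and it is positive at every
point of a heavy graph of degree less than $d$. Equality of the mixed integrals
of $F_{d,U}$ gives
\[
\int_{U\cap T\cap N}w_d\dd\mu_0=\int_{U\cap T\cap N}w_d\dd\mu_1
\]
for all $U\in\mathcal A$, and hence for all Euclidean $U$. Dividing by the
density $w_d$, we get $\mu_0(U\cap T\cap L)=\mu_1(U\cap T\cap L)$ for every
heavy graph $L$ and Euclidean $U$. So all the numbers in \eqref{eq:numbers}
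agree, and $\mu_0=\mu_1$.
\end{proof}

\section{Discussion}\label{sec:disc}

Essential separability characterizes UBC in all monotonically normal spaces,
and countable testability does so in all measurable spaces. There is no
intermediate regime. If a learner is not at chance on any noiseless problem,
then the statistics $f_{n,y}$ built from it, closed under permutations, make
Algorithm~\ref{alg} strongly UBC.

Our results concern existence. The learner of Theorem~\ref{thm:mn} relies on a
well-ordering, so it does not replace OptiNet as an efficient procedure for
metric spaces, and we prove no rates. Theorem~\ref{thm:neg} and the lower
bounds of Theorem~\ref{thm:strip} use the requirement that the prediction on a
fresh point be a random variable. We have not characterized UBC for weakly
measurable rules outside monotonically normal spaces. We also do not know
whether a space must be CT if each Borel distribution on it is concentrated on
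a separable \emph{metrizable} subspace.

\appendix

\section{Auxiliary lemmas for Section~\ref{sec:pos}}\label{app:pos}

We use three published theorems.
\begin{itemize}
\item \emph{Gitik--Shelah} \cite{GS}; see also \cite[\S543]{Fremlin}. If an
atomless distribution $\eta$ is defined on all subsets of a set, then its
Maharam type is uncountable, that is, $L^2(\eta)$ is nonseparable.
\item \emph{Balogh--Rudin} \cite{BR}. A monotonically normal space is
paracompact if and only if it has no closed subspace homeomorphic to a
stationary subset of a regular uncountable cardinal.
\item Every open cover of a paracompact Hausdorff space has a
$\sigma$-discrete open refinement \cite[\S5.1]{Engelking}. In particular, the
refinement is a countable union of disjoint families.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:generate}}

By (M), there is a countably generated $\Sigma_0\subseteq\Sigma$ such that each
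$f\in\F$, of order $k$ say, equals a $\Sigma_0^{\otimes k}$-measurable function
$\mu^k$-almost everywhere. By Fubini's theorem, $z\mapsto f(z,\cdot)$ is almost
everywhere equal to a Borel map into the separable Banach space
$L^1(\Sigma_0,\mu)\subseteq L^1(\mu)$. Let $K_f$ be the support of its law
under $\mu^{k-1}$, and let $V$ be the closed linear span of the constants and
all the sets $K_f$.

If $g\in L^\infty(\mu)$ annihilates $V$, then $\int g\dd\mu=0$ and
\eqref{eq:total} holds, so $g=0$. By the Hahn--Banach theorem, $V=L^1(\mu)$.

The sections of $f$ at disjoint blocks of the sample are i.i.d., so almost
surely their closure contains $K_f$, for all $f\in\F$ at once. Fix such a
sample. The elements of $L^1(\mu)$ that have a
$\sigma(A_1,A_2,\dots)$-measurable version form a closed subspace. It contains
the constants and these sections, so it is all of $L^1(\mu)$. The lemma
follows, since an algebra is dense in measure in the $\sigma$-algebra it
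generates. \qed

\subsection{Proof of Lemma~\ref{lem:forbidden}}

Let $S$ be a forbidden subspace. Suppose first that $S$ is discrete, with a
distribution $\eta$ on all its subsets that vanishes on singletons. If $\eta$
has an atom, condition on that atom, which makes $\eta$ $\{0,1\}$-valued.
Otherwise $L^2(\eta)$ is nonseparable by the Gitik--Shelah theorem. Put
$\mu(A)=\eta(A\cap S)$. Every subset of $S$ is the trace of an open set, so
$L^2(\mu)$ is isometric to $L^2(\eta)$. Thus $\mu$ is as required.

Suppose next that $S$ is a stationary subset of a regular uncountable cardinal.
Consider the subsets of $S$ that contain, or are disjoint from, $C\cap S$ for
some closed unbounded $C$. They form a $\sigma$-algebra, because countable
intersections of closed unbounded sets are closed unbounded. It contains each
relatively closed set $F$, since either $F$ is bounded or its closure is closed
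unbounded. So we may put $\mu(A)=1$ if $A$ contains some such $C\cap S$, and
$\mu(A)=0$ otherwise. By stationarity this is a $\{0,1\}$-valued Borel
distribution (Dieudonn\'e's measure), and it vanishes on singletons.

In either case, let $\mu(A)=1$. Then $A\cap S$ is uncountable and contains an
uncountable discrete subspace $D$. In the second case, take for $D$ the points
of $A\cap S$ that have an immediate predecessor in $A\cap S$. For $x\in D$
choose an open set $U_x$ with $U_x\cap D=\{x\}$. By \eqref{eq:mn}, the open
sets $H(x,U_x)$ are pairwise disjoint, and each meets $A$. So $A$ is not
separable, and $\X$ is not ES. \qed

\subsection{Proof of Lemma~\ref{lem:tau}}

By the Balogh--Rudin theorem every subspace of $\X$ is paracompact, which gives
the first claim. Let $\mathcal U$ be a family of open sets with union $G$.
Choose a countable subfamily whose union $G_0$ has the largest possible
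measure, and suppose that $\mu(G\setminus G_0)>0$. Let $\nu$ be $\mu$
conditioned on $G\setminus G_0$. By maximality, every member of $\mathcal U$ is
$\nu$-null.

The cover $\mathcal U$ of $G$ has an open refinement that is a countable union
of disjoint families. One of these families, $\mathcal V$, has
$\nu(\bigcup\mathcal V)>0$. Then
$\mathcal W\mapsto\nu(\bigcup\mathcal W)/\nu(\bigcup\mathcal V)$ is a
distribution on all subfamilies of $\mathcal V$ that vanishes on singletons.
Choosing one point from each nonempty member of $\mathcal V$ gives a forbidden
discrete subspace, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:first}}

For $J\subseteq\kappa$, let $E_J$ be the set of pairs on which $\varphi_\beta$
agrees for all $\beta\in J$. We identify an ordinal with the set of its
predecessors, so $E_0=\X^2$ and $E_\kappa$ is the diagonal. If $J$ is
countable, then $E_J\in\Sigma\otimes\Sigma$, and Fubini's theorem gives
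$\mu^2(E_J)=\sum_C\mu(C)^2$. Here $C$ runs over the $E_J$-classes of positive
measure.

Fix $\gamma\le\kappa$, and choose a countable $J\subseteq\gamma$ that minimizes
$\mu^2(E_J)$. The minimum is attained, by taking the union of a minimizing
sequence. Let $C$ be an $E_J$-class of positive measure. By minimality, each
$\varphi_\beta$ with $\beta<\gamma$ equals a constant $v_\beta$ almost
everywhere on $C$. The open sets $\{\varphi_\beta\ne v_\beta\}$ meet $C$ in
null sets, and by $\tau$-additivity so does their union. Hence $C$ contains an
$E_\gamma$-class $C'$ with $\mu(C')=\mu(C)$. We obtain
\[
\bigcup_C(C'\times C')\subseteq E_\gamma\subseteq E_J ,
\]
where the two outer sets lie in $\Sigma\otimes\Sigma$ and have the same
measure. So $E_\gamma$ is $\mu^2$-measurable. For $\gamma=\kappa$ the sets $C'$
are singletons, which proves the claim about the diagonal.

Put $e(\gamma)=\mu^2(E_\gamma)$. By the above, $e(\gamma)$ is the infimum of
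$\mu^2(E_J)$ over countable $J\subseteq\gamma$, and hence over finite
$J\subseteq\gamma$. So $e(\gamma)=\inf_{\beta<\gamma}e(\beta)$ at limit
ordinals. Transfinite induction now gives
\[
1-e(\kappa)=\sum_{\beta<\kappa}\big(e(\beta)-e(\beta+1)\big).
\]
The set $E_\beta\setminus E_{\beta+1}$ consists of the pairs off the diagonal
with $\alpha=\beta$. These sets are therefore $\mu^2$-measurable, and the
countably many with positive measure cover the complement of the diagonal up to
a null set. \qed

\section{Auxiliary lemma for Section~\ref{sec:examples}}\label{app:strip}

\subsection{Proof of Lemma~\ref{lem:strip}}

A base consists of the sets $U\setminus C$, where $U$ is open in the usual
topology and $C$ is a finite union of half-graphs. The space is Hausdorff
because its topology refines the usual one. A finite union of graphs is closed
and nowhere dense in the usual topology, so every nonempty basic set contains a
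rational point. Thus the space is separable. Distinct half-graphs have finite
intersection, so each half-graph inherits its usual topology.

Let $W=\bigcup_{i\in I}(U_i\setminus C_i)$ be a union of basic sets. Choose a
countable $I_0\subseteq I$ with $\bigcup_{I_0}U_i=\bigcup_IU_i$. Outside
$\bigcup_{I_0}C_i$, the set $W$ agrees with $\bigcup_IU_i$ and is covered by
the basic sets indexed by $I_0$. The rest of $W$ lies in countably many
half-graphs, each second countable, so countably many further members of the
family cover it. This proves that the space is hereditarily Lindel\"of.

We have also shown that open sets have the two properties claimed for Borel
sets. The sets with these two properties form a $\sigma$-algebra, which
completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BR} Z. Balogh and M. E. Rudin. Monotone normality.
\emph{Topology Appl.} 47 (1992), 115--127.

\bibitem{Borges} C. R. Borges. A study of monotonically normal spaces.
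\emph{Proc. Amer. Math. Soc.} 38 (1973), 211--214.

\bibitem{BvM} H. Brandsma and J. van Mill. Monotone normality, measures and
hyperspaces. \emph{Topology Appl.} 85 (1998), 287--298.

\bibitem{Engelking} R. Engelking. \emph{General Topology}, 2nd ed. Heldermann,
1989.

\bibitem{Fremlin} D. H. Fremlin. \emph{Measure Theory}, Vol. 5. Torres Fremlin,
2008.

\bibitem{GS} M. Gitik and S. Shelah. Forcings with ideals and simple forcing
notions. \emph{Israel J. Math.} 68 (1989), 129--160.

\bibitem{GW} L. Gy\"orfi and R. Weiss. Universal consistency and rates of
convergence of multiclass prototype algorithms in metric spaces.
\emph{J. Mach. Learn. Res.} 22 (2021).

\bibitem{HKSW} S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal
Bayes consistency in metric spaces. \emph{Ann. Statist.} 49 (2021),
2129--2150.

\bibitem{HLZ} R. W. Heath, D. J. Lutzer and P. L. Zenor. Monotonically normal
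spaces. \emph{Trans. Amer. Math. Soc.} 178 (1973), 481--493.

\bibitem{HKLM} M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable
learning is all you need. In \emph{Conference on Learning Theory}, 2022.

\bibitem{MS} E. Marczewski and R. Sikorski. Measures in non-separable metric
spaces. \emph{Colloq. Math.} 1 (1948), 133--139.

\bibitem{Pestov} V. G. Pestov. A learning problem whose consistency is
equivalent to the non-existence of real-valued measurable cardinals.
arXiv:2005.01886, 2020.

\bibitem{SZ} I. Steinwart and J. F. Ziegel. Strictly proper kernel scores and
characteristic kernels on compact spaces. arXiv:1712.05279, 2017.

\bibitem{Stone} C. J. Stone. Consistent nonparametric regression.
\emph{Ann. Statist.} 5 (1977), 595--620.

\bibitem{CHK} D. Tsir Cohen, S. Hanneke and A. Kontorovich. Realizable
Bayes-consistency for general metric losses. arXiv:2605.03823, 2026.

\bibitem{CK} D. Tsir Cohen and A. Kontorovich. Metric-valued regression.
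arXiv:2202.03045, 2022.

\end{thebibliography}
\end{document}
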